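\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumptions}[proposition]{Assumptions}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\mathbb V}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact calibration for all true values forces normal errors -- the limits of Passing-Bablok regression with and without repeated measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Passing-Bablok regression and its block version for repeated measurements are used to compare two measurement methods without specifying an error distribution.
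Their confidence intervals are calibrated by a nominal distribution, under which the residuals are ranked at random.
We determine when this distribution is the true one, for slope one and independent, identically distributed, continuous errors with mean zero.
For any fixed common number of replicates, it is correct for all numbers of samples and all true values if and only if the errors are normal.
A single confidence level already forces normality, even if true and nominal coverage need only agree up to an error smaller than every power of the sample size.
In particular, the coverage of the classical 95\% interval is free of the true values in all large samples only for normal errors.
We also find the direction of the error for large classes of distributions.
Without replicates, every asymmetric law and every non-normal law with kurtosis at least three makes the exact test exceed its most extreme level for some sample size and true values.
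For every law with infinite variance and every non-normal scale mixture of normal laws, there are true values at which the interval undercovers asymptotically at every level, even with the tied-rank variance.
\end{abstract}

keywords: Passing-Bablok regression, method comparison, repeated observations, Kendall's tau, distribution-free inference, characterization of the normal distribution

\section{Introduction}

Suppose that the error-free readings of two measurement methods satisfy $\tilde y=\alpha+\beta\tilde x$ and that both are observed with error.
Passing-Bablok regression (PBR)~\cite{PB} estimates $\beta$ by a shifted median of the pairwise slopes.
As in Theil-Sen regression~\cite{Sen}, the confidence limits are two further order statistics of the slopes, whose ranks come from the null distribution of Kendall's statistic.
No error distribution has to be specified.

Baumdicker and H\"olker~\cite{BH} extended the method to repeated measurements.
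Their Block-Passing-Bablok regression discards the slopes within groups of replicates.
For an arbitrary continuous error distribution with mean zero, they give a variance that depends only on the group sizes and on the overlap between the groups.
They conclude that the simpler tied-rank variance, which ignores the overlap, is conservative.
Both the classical and the block calculation treat the ranks of the residuals as a uniform permutation, independent of the order of the points along the line.

This step needs an assumption.
Dufey~\cite{Dufey} derived PBR from Kendall's tau of the rotated data, which for $\beta=1$ are the sums and differences of the two readings.
For dependent variables, the variance of Kendall's tau can differ from its classical value even if its mean is zero~\cite{Hoeffding,Dengler,Ammous}.
Accordingly, Raymaekers and Dufey~\cite{RD} call the conditions for the classical variance restrictive and prefer the estimate of Daniels and Kendall~\cite{DK}.
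Sums and differences of independent errors are independent only in the normal case, by the Kac-Bernstein theorem~\cite{Kac,KLR}.
This does not tell us for which errors the interval is calibrated, since a coverage probability contains much less information than a joint distribution.
The rank characterizations of independence in~\cite{Yanagimoto,KP} do not settle the question either.
They use the probabilities of individual rank patterns, whereas the interval sees only whether the number of inversions lies in one given range.

Here we show that this information suffices when the true values and the sample size vary.
For any common number of replicates and any one confidence level, the true coverage always equals the nominal one only if the errors are normal.
We are not aware of an earlier converse of this kind, even for classical PBR.
The proof surrounds a few overlapping groups with many distant ones, which serve to select a quantile of the residuals.
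Similar designs show that the test is anti-conservative for broad classes of errors.
These include the Laplace, logistic and contaminated normal laws, for which the loss of coverage persists in the limit.

Section~\ref{sec:model} introduces the interval and its nominal distribution.
The results are stated in section~\ref{sec:results}, and their practical size and their limits are discussed in section~\ref{sec:discussion}.
Section~\ref{sec:proofs} contains the proofs.

\section{The Passing-Bablok interval and its nominal distribution}\label{sec:model}

\subsection{The interval for grouped data}

We use the model of~\cite{BH} under the hypothesis $\beta=1$, with $m$ groups of $p$ replicates and $n=mp$ points.
Classical PBR is the case $p=1$.
The following assumptions hold throughout.

\begin{assumptions}[grouped data with slope one]\quad
\begin{itemize}
\item[i)] If point $i$ belongs to group $k$, then $x_i=\tilde x_k+\varepsilon_i$ and $y_i=\alpha+\tilde x_k+\eta_i$.
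The vector of true values $(\tilde x_1,\dots,\tilde x_m)\in\mathbb R^m$ is called the \emph{design}.
\item[ii)] All $\varepsilon_i$ and $\eta_i$ are independent and have the same continuous distribution $F$ with mean zero.
\end{itemize}
\end{assumptions}

There are $N=p^2\binom m2$ slopes between points from different groups.
We order them as $S_{(1)}\le\dots\le S_{(N)}$ and put $S_{(j)}=-\infty$ for $j<1$ and $S_{(j)}=\infty$ for $j>N$.
Let $K$ be the number of slopes below $-1$.
Let $q_{ku}$ be the probability that a given point of group $u$ lies between two given points of group $k$, with $q_{ku}=0$ if $p=1$.
We consider the variances
\begin{equation}\label{eq:sigma}
\sigma_0^2=\frac n{18}\big(3(n-p)+2(n^2-p^2)\big),\qquad
\sigma^2=\sigma_0^2-\lambda p^2(p-1)\sum_{k\ne u}q_{ku},
\end{equation}
where $\lambda\in[0,2/3]$ is fixed and ``between'' refers either to $x$ or to $x+y$.
Our results hold for each of these choices.
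The tied-rank variance is the case $\lambda=0$, and the formula of~\cite{BH} uses $\lambda=2/9$ and the coordinate $x$.

\begin{definition}[confidence interval \cite{PB,BH}]
Let $\gamma\in(0,1)$ and $w=\Phi^{-1}(1-\gamma/2)$, where $\Phi$ is the standard normal distribution function. Put
\[
M_1=\Big\lfloor\frac{N-w\sigma}2\Big\rfloor,\qquad M_2=N-M_1+1,\qquad I=\big[S_{(M_1+K)},S_{(M_2+K)}\big].
\]
\end{definition}

\subsection{The statistic that determines the coverage}

For a point $i$ in group $k$, write
\[
Z_i=\eta_i+\varepsilon_i,\qquad D_i=\eta_i-\varepsilon_i,\qquad X_i=2\tilde x_k+Z_i,\qquad V_i=H(D_i),
\]
where $H$ is the distribution function of $D_i$.
We drop the index for a generic point.
The variable $V$ is uniform on $[0,1]$ and determines $D$ almost surely.
Exchanging $\varepsilon$ and $\eta$ shows that
\begin{equation}\label{eq:flip}
(Z,V)\text{ and }(Z,1-V)\text{ have the same law.}
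\end{equation}
Following~\cite{Dufey}, consider Kendall's statistic in the rotated coordinates,
\[
T=\sum_{i<j}t_{ij},\qquad t_{ij}=\sgn(X_i-X_j)\sgn(V_i-V_j),
\]
where we set $t_{ij}=0$ instead if $i$ and $j$ are in the same group.
Since $(X_i-X_j)(D_i-D_j)=(y_i-y_j)^2-(x_i-x_j)^2$, almost surely $T=N-2Q$, where $Q$ counts the slopes in $(-1,1)$.
Exactly $K+Q$ slopes are below $1$.
Hence $1\in I$ is equivalent to $M_1\le Q\le N-M_1$, that is,
\begin{equation}\label{eq:cover}
1\in I\iff |T|\le c,\qquad\text{where } c=N-2M_1\in[w\sigma,w\sigma+2).
\end{equation}
In the notation of~\cite{BH}, $T=\tilde C+2K$.

\begin{definition}[nominal distribution]
Let $T^*$ be obtained from $T$ by replacing the $V_i$ with iid uniform variables that are independent of the data.
We call the law of $T^*$ the \emph{nominal distribution} and $\PP(|T^*|\le c)$ the \emph{nominal coverage}.
\end{definition}

The nominal distribution depends on $F$ and the design only through the way in which the groups interleave.
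For $p=1$ it is Kendall's null distribution, and for separated groups it is the tied-rank distribution.
Comparing with the nominal coverage, rather than with $1-\gamma$, removes the effects of discreteness and of the normal approximation.

\begin{remark}[nominal variance]
Given the $X_i$, two summands of $T^*$ with a common point $i$ and other points $j,l$ have covariance $\frac13\sgn(X_i-X_j)\sgn(X_i-X_l)$.
Disjoint pairs are uncorrelated.
Each triple from three groups therefore adds $2/3$ to the variance, whatever its order.
Each of the $p\binom p2$ triples with two points from group $k$ and one from group $u$ adds $\frac23(1-2q_{ku})$. Thus
\begin{equation}\label{eq:nomvar}
\Var[T^*]=\sigma_0^2-\tfrac23p^2(p-1)\sum_{k\ne u}q_{ku},
\end{equation}
with the overlap measured along $x+y$.
This has the form of the variance in~\cite{BH}, with $2/3$ in place of $2/9$.
\end{remark}

\begin{remark}[other slopes]
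Suppose that the true slope is $\beta>0$, that $\eta$ is distributed as $\beta\varepsilon$, and that $K$ counts the slopes below $-\beta$.
Dividing $y$ by $\beta$ then leads back to our setting.
\end{remark}

\section{Results}\label{sec:results}

For $m$ groups, the largest calibration error of the interval is
\[
\delta_m=\sup_{\tilde x\in\mathbb R^m}\big|\PP(1\in I)-\PP(|T^*|\le c)\big|.
\]

\begin{theorem}[calibration forces normal errors]\label{T1}
Fix a group size $p\ge1$ and a level $\gamma\in(0,1)$. The following are equivalent.
\begin{itemize}
\item[(a)] $F$ is normal.
\item[(b)] $T$ and $T^*$ have the same law for every $m$ and every design.
\item[(c)] For every $A>0$, $\delta_m=O(m^{-A})$ as $m\to\infty$.
\end{itemize}
In particular, for every non-normal $F$ there is an $A=A(F,p,\gamma)$ such that $\delta_m\ge m^{-A}$ for infinitely many $m$.
\end{theorem}

Without replicates, the statement needs no reference to a nominal distribution.

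\begin{corollary}[classical Passing-Bablok regression]\label{C1}
Let $p=1$ and fix $\gamma\in(0,1)$.
The coverage $\PP(1\in I)$ is a constant function of the true values for all sufficiently large $n$ if and only if $F$ is normal.
\end{corollary}

One might hope that the test remains conservative when it is not exact.
This too restricts the errors severely.

\begin{theorem}[necessary conditions for a conservative test]\label{T2}
Let $p=1$. Suppose that for every $n\ge2$ and every design
\begin{equation}\label{eq:valid}
\PP(|T|=N)\le\PP(|T^*|=N)=\frac2{n!}.
\end{equation}
Then $F$ is symmetric and has moments of all orders, and either $F$ is normal or $\E[\varepsilon^4]<3(\E[\varepsilon^2])^2$.
\end{theorem}

Condition~\eqref{eq:valid} holds if the test with Kendall's exact critical values keeps all its levels.
So this test exceeds a level for every asymmetric law, and for every non-normal law with kurtosis at least three or with infinite fourth moment.
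For the usual models of heavy tails, the failure occurs at every level and does not vanish with the sample size.

\begin{theorem}[asymptotic undercoverage]\label{T3}
Suppose that $F$ has infinite variance, or is a non-normal scale mixture of centred normal laws.
Then there are $\rho>1$, an integer $m_0$, and for each $m\ge m_0$ a design, such that
\[
\Var[T]\ge\rho^2\sigma_0^2\qquad\text{for all }p\ge1.
\]
For these designs, every $\gamma\in(0,1)$, and any sequence of pairs $(m,p)$ with $m\ge m_0$ and $mp\to\infty$,
\[
\limsup\PP(1\in I)\le2\Phi(w/\rho)-1<1-\gamma.
\]
\end{theorem}

\begin{remark}
The scale mixtures include the Laplace, logistic and contaminated normal laws and Student's laws~\cite{AM}, the last with more than one degree of freedom so that the mean exists.
Theorem~\ref{T3} covers classical PBR as well as the limit with fixed $m$ and $p\to\infty$ considered in~\cite{BH}.
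For these laws, neither the asymptotic level of the block interval nor the conservativeness of the tied-rank variance holds for all designs.
\end{remark}

\section{Discussion and exact comparisons}\label{sec:discussion}

If the groups are almost surely separated on both axes, the signs of $X_i-X_j$ between groups are deterministic.
Then $T$ has the tied-rank distribution whatever $F$ is, in agreement with~\cite{BH}.
Theorem~\ref{T1} shows that arbitrary overlap and non-normal errors cannot both be allowed in an exact statement.

The effect can be small.
For symmetric errors with finite variance and normally distributed true values with standard deviation $L/2$, the proof of Theorem~\ref{T3} gives the limiting variance ratio
\[
\lim_{m\to\infty}\frac{\Var[T]}{\sigma_0^2}=1+\frac{3\sqrt3}{\pi L^2}\,\E\big[Z^2\big(1-6V(1-V)\big)\big]+o(L^{-2}),\qquad L\to\infty.
\]
Little coverage is then lost if the measuring range is wide compared with the errors.

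To illustrate the opposite extreme, let $p=1$, let all true values coincide, and let $F$ be symmetric.
Denote by $B$ the joint distribution function of $(|Z|,|D|)$, evaluated at $(|Z_1|,|D_1|)$.
The law of $(Z,D)$ is invariant under a change of either sign.
Hence $\E[t_{12}\mid Z_1,D_1]=\pm B$ and $\Var[T]/\sigma_0^2\to9\E[B^2]$.
For uniform errors on $[-\frac12,\frac12]$, the pair $(|Z|,|D|)$ is uniform on the unit triangle and $B=2|Z_1D_1|$.
For standard Laplace errors it has density $\frac12e^{-\max(z,d)}$.
In this case $B$ is distributed as $1-e^{-E}(1+E\Theta)$, with $E$ standard exponential and $\Theta$ independent and uniform on $[\frac12,1]$.
Integration gives the following values.
\begin{center}
\begin{tabular}{lccc}
errors & uniform & normal & Laplace\\\hline
limit of $\Var[T]/\sigma_0^2$ & $2/5$ & $1$ & $109/72$\\
limiting coverage of the 95\% interval & $0.998$ & $0.950$ & $0.889$
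\end{tabular}
\end{center}
For overlapping data, these results support estimating the variance of $T$, as recommended for ungrouped data in~\cite{RD}.

The lower bound in Theorem~\ref{T1} is polynomial in $m$, so it does not imply a wrong limiting coverage for every non-normal law.
We do not know whether the identity $\Var[T]=\Var[T^*]$ for all designs alone forces normality.
We also leave open whether some symmetric law with kurtosis below three makes the exact test conservative at all levels and designs.

\section{Proofs}\label{sec:proofs}

We use the following construction.
Start with a design with $n_0$ points, called the \emph{core}.
Add $a$ points on its left and $n-a-n_0$ points on its right, in groups of size $p$.
Let the new true values tend to $-\infty$ and $+\infty$, respectively, with mutual distances tending to infinity.
With probability tending to one, every sign $\sgn(X_i-X_j)$ between different groups that involves a new point agrees with the order of the true values.
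We call the limit, in which these signs are fixed, a \emph{padded design}.
Identities and weak inequalities between probabilities for $T$ and $T^*$ pass from ordinary designs to padded ones.
They may also be averaged over a random core that is independent of the errors.

In a padded design,
\begin{equation}\label{eq:pad}
T=T_0+W+J_L+J_R,\qquad T^*\overset{d}{=}T_0^*+W+J_L+J_R.
\end{equation}
Here $T_0$, $J_L$ and $J_R$ are the sums within the core, the left part and the right part, and $W$ is the sum over pairs from different parts.
The variable $W$ depends only on the order statistics of the $V_i$ within each part, while $J_L$ and $J_R$ depend only on the relative ranks within their parts.
Hence $J_L$, $J_R$ and $(T_0,W)$ are independent.
For the same reason, all four terms in the representation of $T^*$ are independent.

\subsection{Proof of Theorem~\ref{T1}}

If $F$ is normal, then $Z$ and $D$ are independent, so (a) implies (b).
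By~\eqref{eq:cover}, (b) implies (c).
We now show that (c) implies (b), and that (b) implies (a) for $p\ge2$.
The case $p=1$ of the last implication is proved at the end of section~\ref{sec:T2}.

\subsubsection*{From one level to the whole distribution}

Assume (c). Take any design as the core and pad it with $\ell$ groups on the right.
All overlaps involving new groups tend to zero.
So $\sigma^2$ tends to a limit $\sigma_\ell^2$, which is a cubic polynomial in $\ell$ with leading coefficient $p^3/9$.
Along a subsequence of the approximating designs, the integer $c$ has a constant value $c_\ell\in[w\sigma_\ell,w\sigma_\ell+2]$, of the same parity as $N$.
For the padded design we get
\begin{equation}\label{eq:small}
d_\ell:=\PP(|T|\le c_\ell)-\PP(|T^*|\le c_\ell)=O(\ell^{-A})\quad\text{for every }A.
\end{equation}
Put
\[
\mu_j(\ell)=\E[(T_0+W)^j]-\E[(T_0^*+W)^j].
\]
Given the core, $W$ is a sum of $\ell p$ bounded iid variables.
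Hence $\mu_j$ is a polynomial of degree at most $j$ on all integers $\ell\ge0$.
It vanishes for odd $j$ by~\eqref{eq:flip}.
We will show that every $\mu_j$ is the zero polynomial.
At $\ell=0$ this says that the bounded variables $T_0$ and $T_0^*$ have the same moments, which proves (b).

\emph{Step 1: an expansion of $d_\ell$.}
Since $T$, $T^*$ and $c_\ell$ have the same parity, Fourier inversion and~\eqref{eq:pad} give
\begin{equation}\label{eq:inv}
d_\ell=\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{\sin((c_\ell+1)\theta)}{\sin\theta}\,\phi_\ell(\theta)\Delta_\ell(\theta)\,d\theta,
\end{equation}
where $\phi_\ell(\theta)=\E[e^{i\theta J_R}]$ and $\Delta_\ell(\theta)=\E[e^{i\theta(T_0+W)}]-\E[e^{i\theta(T_0^*+W)}]$.
The variable $-J_R/2$ is the centred number of inversions in a uniform word with $p$ copies of each of $\ell$ letters.
By~\cite[eq.~(1.6), Lemmas~3.1, 4.1 and~4.4]{CJZ}, there is a $C_p>0$ such that for $\ell\ge2$ and $|\theta|\le\pi/2$
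\begin{equation}\label{eq:cjz}
\phi_\ell(\theta)=\prod_{j=1}^{\ell p}\frac{\sin j\theta}{j\theta}\Big/\Big(\prod_{j=1}^{p}\frac{\sin j\theta}{j\theta}\Big)^{\ell},
\qquad|\phi_\ell(\theta)|\le\exp\big(-C_p\min(\ell^3\theta^2,\ell)\big).
\end{equation}
Substitute $h=\ell^{-1/2}$ and $\theta=h^3u$.
The fraction in~\eqref{eq:inv} is at most $c_\ell+1$ in absolute value.
So the range $|u|>\log\ell$ contributes less than any power of $h$.

For $|u|\le\log\ell$, expand $\log(\sin x/x)=-x^2/6-\cdots$ in~\eqref{eq:cjz}.
The $r$-th term of $\log\phi_\ell(h^3u)$ is a constant multiple of
\[
u^{2r}h^{6r}\Big(\sum_{j\le\ell p}j^{2r}-\ell\sum_{j\le p}j^{2r}\Big).
\]
The bracket is a polynomial of degree $2r+1$ in $\ell=h^{-2}$, so this term is a polynomial in $h$ divisible by $h^{2r-2}$.
The terms after the $r$-th add up to $O(\ell|hu|^{2r+2})$.
With $\kappa=p^3/18$ and even polynomials $A_r$, we obtain the first of the expansions
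\begin{equation}\label{eq:series}
\frac{h^3u}{\sin(h^3u)}\phi_\ell(h^3u)\sim e^{-\kappa u^2}\Big(1+\sum_{r\ge1}h^rA_r(u)\Big),
\qquad
\Delta_\ell(h^3u)\sim\sum_{j\ge0}\mu_j(h^{-2})\frac{(ih^3u)^j}{j!}.
\end{equation}
The second is Taylor's formula.
Its $j$-th term is a polynomial in $h$ divisible by $h^j$, and the remainder after that term is $O(|hu|^{j+1})$ because $|W|=O(\ell)$.
In both expansions, truncation after the power $h^R$ leaves an error $O(h^{R+1/2})$, uniformly for $|u|\le\log\ell$.

Write the formal product of the two series as $e^{-\kappa u^2}\sum_rh^rP_r(u)$, with even polynomials $P_r$.
The numbers $t_\ell=h^3(c_\ell+1)$ are bounded. Hence, for every $R$,
\begin{equation}\label{eq:exp}
d_\ell=\sum_{r=0}^Rh^rf_r(t_\ell)+o(h^R),\qquad
f_r(t)=\frac1\pi\int_{\mathbb R}\frac{\sin tu}u\,P_r(u)e^{-\kappa u^2}du.
\end{equation}
Each $f_r$ is an entire function.

\emph{Step 2: the rounding of the critical value.}
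Write $t_\ell=t(h)+h^3\tau_\ell$, where $t(h)=wh^3\sigma_\ell$ is analytic at $h=0$ and $\tau_\ell=c_\ell+1-w\sigma_\ell\in[1,3]$.
We have $w\sigma_\ell=a_1\ell^{3/2}+a_2\ell^{1/2}+o(1)$ with $a_1>0$.
A sequence $f(\ell)$ is uniformly distributed modulo one if $f''(x)$ eventually tends monotonically to zero and $x|f''(x)|\to\infty$~\cite[Ch.~1, Theorem~3.5]{KN}.
So $w\sigma_\ell$ is uniformly distributed modulo one, and $(\tau_\ell)$ has infinitely many limit points.

Taylor expansion in $h$ defines polynomials $\Pi_r$ by the formal identity
\begin{equation}\label{eq:formal}
\sum_rh^rf_r\big(t(h)+h^3\tau\big)=\sum_rh^r\Pi_r(\tau).
\end{equation}
By~\eqref{eq:small} and~\eqref{eq:exp}, $\sum_{r\le R}h^r\Pi_r(\tau_\ell)=o(h^R)$ for every $R$.
If $\Pi_0,\dots,\Pi_{R-1}$ are zero, then $\Pi_R$ vanishes at every limit point of $(\tau_\ell)$ and is zero too.
Thus~\eqref{eq:formal} is the zero series.
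Its coefficient of $\tau^j$ gives
\[
\sum_rh^rf_r^{(j)}(t(h))=0\qquad\text{for all }j\ge0.
\]
If there were a first $f_r$ that is not identically zero, all its derivatives would therefore vanish at $t(0)$, which is impossible.
So all $f_r$ are zero.
Since $\pi f_r'$ is the Fourier transform of $P_r(u)e^{-\kappa u^2}$, all $P_r$ are zero.
The first series in~\eqref{eq:series} is invertible as a formal series in $h$, so the second is zero.
Its coefficient of $u^j$ shows that $\mu_j$ is the zero polynomial, as required.

\subsubsection*{From the distribution to normality when $p\ge2$}

Assume (b). Let $G$ be the law of $Z$ and $G_v$ its conditional law given $V=v$.
We identify laws with their distribution functions.

\emph{Step 3: a weighted identity.}
Take a core of two groups, so $n_0=2p$, with $\tilde x_1=0$ and $2\tilde x_2$ uniform on $[-L,L]$.
Fix $r\in(0,1)$, and let $Q_0=(p^2-T_0)/2$ and $Q_0^*=(p^2-T_0^*)/2$.
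Suppose that the core points, listed in increasing order of $V$, have $Z$-values $z_1,\dots,z_{n_0}$.
Let $\Psi(z_1,\dots,z_{n_0})$ be the average of $r^{Q_0}$ over $\tilde x_2$ and over all assignments of these points to the two groups.
This function is bounded, and the average over $\tilde x_2$ makes it continuous. Put
\[
\psi(v_1,\dots,v_{n_0})=\int\Psi\,d(G_{v_1}\otimes\dots\otimes G_{v_{n_0}}),\qquad
\Gamma(G')=\int\Psi\,d(G')^{\otimes n_0}.
\]
Then $\psi$ is the conditional mean of $r^{Q_0}$ given the ordered $V$-values of the core.
Moreover, $\Gamma(G')$ is the mean of $r^{Q_0^*}$ when the $Z_i$ are drawn from the law $G'$.

Pad the core on both sides.
Let $U_1<\dots<U_n$ be the ordered values of all $V_i$.
Reading the points in this order and recording their parts gives a word in the letters $\mathsf L<\mathsf C<\mathsf R$.
The word is uniformly distributed and independent of $(U_i)$.
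Let $Y$ be its number of inversions, which counts the pairs from different parts with $t_{ij}=-1$.
Let $i_1<\dots<i_{n_0}$ be the positions of the letter $\mathsf C$.
By (b), $\E[r^{(N-T)/2}]=\E[r^{(N-T^*)/2}]$.
Cancelling the factors belonging to $J_L$ and $J_R$ in~\eqref{eq:pad} gives
\begin{equation}\label{eq:tilt}
\frac{\E[r^Y\psi(U_{i_1},\dots,U_{i_{n_0}})]}{\E[r^Y]}=\Gamma(G).
\end{equation}

\emph{Step 4: selecting a quantile.}
On the left of~\eqref{eq:tilt}, the word has the Mallows distribution~\cite{Mallows}, with weights proportional to $r^Y$, and is still independent of $(U_i)$.
Choose $s\in(r,1)$ and write $(s)_j=\prod_{i=1}^j(1-s^i)$.
The generating function of inversions~\cite[eq.~(1.5)]{CJZ} satisfies
\[
\sum_{\text{words}}s^Y=\frac{(s)_n}{(s)_a(s)_{n_0}(s)_{n-a-n_0}}\le(s)_\infty^{-3},
\qquad\text{while}\quad\sum_{\text{words}}r^Y\ge1.
\]
So the Mallows probability of $Y>y$ is at most $(s)_\infty^{-3}(r/s)^y$, uniformly in $n$ and $a$.
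At least $a+1-i_1$ letters $\mathsf L$ follow the first $\mathsf C$, and at least $i_{n_0}-a-n_0$ letters $\mathsf R$ precede the last one.
Both numbers are at most $Y$.
Hence the differences $i_j-a$ are tight.

By Lusin's theorem and Lebesgue's density theorem, almost every $v\in(0,1)$ belongs to, and is a density point of, a compact set $\mathcal K$ on which $v'\mapsto G_{v'}$ is weakly continuous.
Fix such a $v$, and let $n\to\infty$ with $a=vn+O(1)$.
For each fixed integer $j$, the variables $\sqrt n(U_{a+j}-v)$ are tight and have uniformly bounded densities, as $U_{a+j}$ has a beta law.
Thus $\PP(U_{a+j}\in\mathcal K)\to1$, and $G_{U_{a+j}}\to G_v$ weakly in probability.
Since $\Psi$ is bounded and continuous, \eqref{eq:tilt} yields
\begin{equation}\label{eq:gamma}
\Gamma(G_v)=\Gamma(G).
\end{equation}
The exceptional set of $v$ does not depend on $r$ or $L$.

\emph{Step 5: the overlap term.}
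As~\eqref{eq:gamma} holds for all $r\in(0,1)$, the law of $T_0^*$ is the same under $G_v$ as under $G$.
The random shift excludes ties between the groups, so~\eqref{eq:nomvar} applies under both laws.
Because $p\ge2$, the average of $q_{12}+q_{21}$ over the shift is also the same.
For either of the two overlaps, $2L$ times its average equals
\[
\int_{-L}^L\PP(Z_3+t\text{ lies between }Z_1\text{ and }Z_2)\,dt,
\]
which increases to $\E|Z_1-Z_2|$ as $L\to\infty$.
Under $G$ this limit is $2\int G(1-G)\,dz<\infty$, and under $G_v$ it is $2\int G_v(1-G_v)\,dz$.
Since $G=\int_0^1G_v\,dv$, the familiar concavity identity for Gini's mean difference gives
\[
0=\int G(1-G)\,dz-\int_0^1\!\!\int G_v(1-G_v)\,dz\,dv=\int_0^1\!\!\int(G_v-G)^2\,dz\,dv.
\]
Hence $G_v=G$ for almost all $v$, so $\eta+\varepsilon$ and $\eta-\varepsilon$ are independent.
By the Kac-Bernstein theorem~\cite{Kac,KLR}, independent variables with this property are normal. \qed

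\subsection{Proof of Theorem~\ref{T2}}\label{sec:T2}

Let $Z_{1:n},\dots,Z_{n:n}$ be the $Z_i$ listed in increasing order of the $V_i$, that is, the concomitants of the order statistics.
They are conditionally independent given the $V_i$, and they are independent of the rank vector of the $V_i$.
By~\eqref{eq:flip}, reversing their order does not change their joint law. Further,
\begin{equation}\label{eq:beta}
\E[f(Z_{i:n})]=\E[f(Z)b_{i,n}(V)],\qquad b_{i,n}(v)=n\binom{n-1}{i-1}v^{i-1}(1-v)^{n-i}.
\end{equation}
We put $\chi(v)=b_{1,3}(v)-2b_{2,3}(v)+b_{3,3}(v)=3-18v(1-v)$.

Let $\xi_1,\xi_2,\dots$ be standard normal variables, independent of each other and of the errors. For $1<i<n$ define
\begin{align*}
g(z_1,z_2,z_3)&=\PP(\xi_2+z_2\text{ lies between }\xi_1+z_1\text{ and }\xi_3+z_3),\\
e_{i,n}(L)&=\E\big[g(Z_{i-1:n}/L,\,Z_{i:n}/L,\,Z_{i+1:n}/L)\big]-\tfrac13.
\end{align*}

\begin{lemma}\label{L1}
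Let $L\to\infty$.
\begin{itemize}
\item[(a)] If $\E[Z^2]=\infty$, then $L^2e_{2,3}(L)\to\infty$.
\item[(b)] If $\E[Z^2]<\infty$ and $\E[Z\mid V]=0$, then
\[
L^2e_{i,n}(L)\to\frac1{4\sqrt3\,\pi}\,\E\big[Z_{i-1:n}^2-2Z_{i:n}^2+Z_{i+1:n}^2\big].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\omega(z)=\frac13-g(0,z,0)=\frac13-2\E[\Phi(\xi_2+z)(1-\Phi(\xi_2+z))]$.
Then $\omega(0)=0$, and a Gaussian integral gives
\[
\omega'(z)=\pi^{-1/2}e^{-z^2/4}\big(2\Phi(z/\sqrt6)-1\big).
\]
Thus $0\le\omega(z)\le z^2/(2\sqrt3\,\pi)$, and the upper bound is asymptotically exact as $z\to0$.
Exactly one of three points is in the middle, so $g(z,0,0)=g(0,0,z)=\frac13+\frac12\omega(z)$.
Being a Gaussian convolution of an indicator, $g$ is smooth with bounded second derivatives. Therefore
\begin{equation}\label{eq:g}
g(z)-\tfrac13=\tfrac12\big(\omega(z_1)-2\omega(z_2)+\omega(z_3)\big)+R(z),\qquad|R(z)|\le C\sum_{j<l}|z_jz_l|,
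\end{equation}
and $L^2R(z/L)\to\sum_{j<l}\partial_j\partial_lg(0)z_jz_l$.
In case (b), products of distinct concomitants have mean zero, and the claim follows by dominated convergence.

In case (a), equations~\eqref{eq:beta} and~\eqref{eq:g} together with $\E|Z|<\infty$ give
\[
e_{2,3}(L)=\tfrac12\E[\omega(Z/L)\chi(V)]+O(L^{-2}).
\]
Choose $d$ such that $\chi(V)\ge1$ whenever $|D|>d$.
Since $Z^2=D^2+4\varepsilon\eta$ and $\E|\varepsilon\eta|<\infty$, we have $\E[Z^2;|D|\le d]<\infty$.
So the event $|D|\le d$ contributes $O(L^{-2})$, whereas $\E[Z^2;|D|>d]=\infty$.
By Fatou's lemma, $L^2\E[\omega(Z/L);|D|>d]\to\infty$.
\end{proof}

Now assume~\eqref{eq:valid}. By~\eqref{eq:flip}, this means $\PP(T=N)\le1/n!$.

\emph{Step 1: the first two conditional moments of $Z$.}
Take a core of $k$ points with $2\tilde x_j=L\xi_j$, padded with $a$ points on the left and $n-a-k$ on the right.
The event $T=N$ prescribes the $V$-ranks of all added points, which has probability $k!/n!$.
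The core then occupies the ranks $a+1,\dots,a+k$, and its $X$-values must increase in that order. Hence
\begin{equation}\label{eq:conc}
n!\,\PP(T=N)=k!\,\PP\big(\xi_1+Z_{a+1:n}/L<\dots<\xi_k+Z_{a+k:n}/L\big)\le1.
\end{equation}

For $k=2$ this reads $\E[\Phi((Z_{a+2:n}-Z_{a+1:n})/(\sqrt2L))-\frac12]\le0$.
Multiplying by $L$ and using dominated convergence, we see that $\E[Z_{i:n}]$ is nonincreasing in $i$.
This sequence is invariant under reversal and has sum zero, so it vanishes.
The $b_{i,n}$ span all polynomials, so~\eqref{eq:beta} gives
\begin{equation}\label{eq:mean}
\E[Z\mid V]=0.
\end{equation}

For $k=3$, add the inequalities~\eqref{eq:conc} for $a=i-2$ and $a=n-i-1$, and reverse the concomitants in the second.
This gives $e_{i,n}(L)\le0$ for all $L$.
By Lemma~\ref{L1}, $\E[Z^2]<\infty$ and the sequence $i\mapsto\E[Z_{i:n}^2]$ is concave.
Let $s(v)=\E[Z^2\mid V=v]$ and consider its Bernstein-Durrmeyer polynomials
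\[
s_n(v)=\frac1n\sum_{i=1}^nb_{i,n}(v)\int_0^1s(t)b_{i,n}(t)\,dt=\frac1n\sum_{i=1}^n\E[Z_{i:n}^2]\,b_{i,n}(v).
\]
They are concave and symmetric about $1/2$, because their coefficient sequences are concave and symmetric.
The map $s\mapsto s_n$ is a contraction on $L^1[0,1]$ and converges to the identity on continuous functions, so $s_n\to s$ in $L^1$.
It follows that $\E[Z^2\mid D]$ is almost surely a nonincreasing function of $|D|$.
By Chebyshev's association inequality,
\begin{equation}\label{eq:cheb}
\E[Z^2D^k]\le\E[Z^2]\,\E[D^k]\qquad\text{for even }k.
\end{equation}
As $D^2$ has a continuous law, equality for $k=2$ holds only if $s$ is almost everywhere constant.

\emph{Step 2: the moments of $F$.}
Let $\nu_j=\E[\varepsilon^j]$, and rescale so that $\nu_2=1$.
If $\nu_k$ is finite for an even $k$, then the left side of~\eqref{eq:cheb} is finite.
Conditioning on $\eta$ then shows that $\nu_{k+2}$ is finite. So all moments exist.
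Let $\varphi$ be the characteristic function of $F$.
By~\eqref{eq:mean}, $\E[Ze^{itD}]=0$, which means $\varphi'(t)\varphi(-t)+\varphi(t)\varphi'(-t)=0$.
Hence $\varphi(t)/\varphi(-t)=1$ near zero, and all odd moments vanish.

For even $k$ we have $\frac12\E[Z^2D^k]=\E[\eta^2D^k]+\E[\varepsilon\eta D^k]$ and $\E[\eta^2D^k]\ge\nu_{k+2}$.
So~\eqref{eq:cheb} implies
\[
\nu_{k+2}\le\sum_{j\text{ odd}}\binom kj\nu_{j+1}\nu_{k-j+1}+\sum_{j\text{ even}}\binom kj\nu_j\nu_{k-j}.
\]
If $\nu_j\le(j-1)!$ for all even $j$ with $2\le j\le k$, then each of these $k+1$ terms is at most $k!$.
By induction, $\nu_j\le(j-1)!$ for all even $j\ge2$.
Thus $F$ has a moment generating function near zero and is determined by its moments. In particular, it is symmetric.

For $k=2$, inequality~\eqref{eq:cheb} reads $2(\nu_4-1)\le4$, that is, $\nu_4\le3$.
If $\nu_4=3$, then $s$ is constant and~\eqref{eq:cheb} is an equality for every even $k$.
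These equalities determine each $\nu_{k+2}$ from the lower moments, and the standard normal law satisfies them.
So a constant $s$ forces $F$ to be normal, which is a form of the characterization of Lukacs~\cite{Lukacs,KLR}.
This proves Theorem~\ref{T2}. \qed

\medskip
\emph{The case $p=1$ of Theorem~\ref{T1}.}
Under (b), the argument above applies with equality in~\eqref{eq:conc}, so $e_{i,n}(L)=0$.
The sequence $\E[Z_{i:n}^2]$ is then affine in $i$ and symmetric, hence constant.
So $s$ is constant and $F$ is normal. \qed

\subsection{Proof of Theorem~\ref{T3}}

We first find an $L$ with $e:=e_{2,3}(L)>0$.
For infinite variance this is Lemma~\ref{L1}(a).
Otherwise $\varepsilon$ and $\eta$ are conditionally centred normal with iid positive scales $\varsigma_1,\varsigma_2$, which are not constant and have finite second moment.
The symmetry $(\varepsilon,\eta)\mapsto(-\eta,-\varepsilon)$ gives $\E[Z\mid V]=0$.
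By Lemma~\ref{L1}(b), it suffices to show that $\E[Z^2\chi(V)]>0$.

The variable $\chi(V)$ has mean zero and is a strictly increasing function of $|D|$.
Given the scales, $(Z,D)$ is centred bivariate normal, and both coordinates have variance $\tau^2=\varsigma_1^2+\varsigma_2^2$.
So $\E[Z^2\mid D,\varsigma_1,\varsigma_2]$ is nondecreasing in $|D|$, and the association inequality gives
\[
\E[Z^2\chi(V)]\ge\E\big[\tau^2\,\E[\chi(V)\mid\tau]\big].
\]
The right side is positive, because $\E[\chi(V)\mid\tau]$ is centred and strictly increasing in the non-constant variable $\tau$.

Next we choose the design. The $t_{ij}$ are centred by~\eqref{eq:flip}, and disjoint pairs are independent. Thus
\begin{equation}\label{eq:var}
\Var[T]=N+2\sum_{i<j<l}\E[t_{ij}t_{il}+t_{ij}t_{jl}+t_{il}t_{jl}].
\end{equation}
For points from three different groups, the expression in brackets equals $3$ if the same point is in the middle for $X$ and for $V$, and equals $-1$ otherwise.
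For the random design $2\tilde x_k=L\xi_k$, the first case has probability $\frac13+e$, so the mean is $\frac13+4e$.
Hence for each $m\ge3$ there is a fixed design for which the average of these means over all triples of groups is at least $\frac13+4e$.
This design does not depend on $p$.

There are $p^3\binom m3\ge\frac{n^3}6(1-\frac3m)$ triples from three different groups.
There are at most $n^3/(2m)$ other triples, and their brackets are at least $-1$.
From~\eqref{eq:var} and~\eqref{eq:sigma},
\[
\Var[T]\ge\frac{n^3}9\Big((1+12e)\Big(1-\frac3m\Big)-\frac9m\Big),\qquad
\sigma_0^2\le\frac{n^3}9\Big(1+\frac3{2m}\Big).
\]
With $\rho^2=1+6e$ and $m_0$ large enough, we get $\Var[T]\ge\max(\rho^2\sigma_0^2,n^3/9)$ for all $m\ge m_0$ and all $p$.

Finally we use Hoeffding's projection~\cite{Hoeffding}.
Write $T=\sum_iY_i+R$ with $Y_i=\sum_{j\ne i}\E[t_{ij}\mid\varepsilon_i,\eta_i]$.
The $Y_i$ are independent, centred and bounded by $n$.
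The remainder is a sum of $N$ orthogonal terms with variance at most one, so $\E[R^2]\le N=o(\Var[T])$.
Since $n=o(\Var[T]^{1/2})$, Lindeberg's theorem shows that $T/\Var[T]^{1/2}$ is asymptotically standard normal.
The bound on the coverage follows from~\eqref{eq:cover} and $c\le w\sigma_0+2$. \qed

\subsection{Proof of Corollary~\ref{C1}}

For $p=1$, neither $c$ nor the law of $T^*$ depends on the design.
So the coverage is constant for normal errors.
Conversely, for any $F$ the law of $T$ tends to that of $T^*$ when all true values move apart.
A constant coverage must therefore equal the nominal coverage.
Then $\delta_n=0$ for all large $n$, and $F$ is normal by Theorem~\ref{T1}. \qed

\begin{thebibliography}{99}

\bibitem{Ammous} S.~Ammous, O.~Bouaziz, A.~Dedecker, J.~Dedecker, J.~El~Methni, M.~Mellouk and F.~Muri. The robusTest package: two-sample tests revisited. arXiv:2211.08784, 2022.

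\bibitem{AM} D.~F. Andrews and C.~L. Mallows. Scale mixtures of normal distributions. \emph{J. Roy. Statist. Soc. B}, 36:99--102, 1974.

\bibitem{BH} F.~Baumdicker and U.~H\"olker. Method comparison with repeated measurements -- Passing-Bablok regression for grouped data with errors in both variables. arXiv:1905.07649, 2019.

\bibitem{CJZ} E.~R. Canfield, S.~Janson and D.~Zeilberger. The Mahonian probability distribution on words is asymptotically normal. \emph{Adv. Appl. Math.}, 46:109--124, 2011. Numbering as in arXiv:0908.2089.

\bibitem{DK} H.~E. Daniels and M.~G. Kendall. The significance of rank correlations where parental correlation exists. \emph{Biometrika}, 34:197--208, 1947.

\bibitem{Dengler} B.~Dengler. \emph{On the Asymptotic Behaviour of the Estimator of Kendall's Tau}. PhD thesis, TU Wien, 2010.

\bibitem{Dufey} F.~Dufey. Derivation of Passing--Bablok regression from Kendall's tau. \emph{Int. J. Biostat.}, 16(2), 2020.

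\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19:293--325, 1948.

\bibitem{Kac} M.~Kac. On a characterization of the normal distribution. \emph{Amer. J. Math.}, 61:726--728, 1939.

\bibitem{KLR} A.~M. Kagan, Yu.~V. Linnik and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, 1973.

\bibitem{KP} D.~Kr\'al' and O.~Pikhurko. Quasirandom permutations are characterized by 4-point densities. \emph{Geom. Funct. Anal.}, 23:570--579, 2013.

\bibitem{KN} L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

\bibitem{Lukacs} E.~Lukacs. A characterization of the normal distribution. \emph{Ann. Math. Statist.}, 13:91--93, 1942.

\bibitem{Mallows} C.~L. Mallows. Non-null ranking models. I. \emph{Biometrika}, 44:114--130, 1957.

\bibitem{PB} H.~Passing and W.~Bablok. A new biometrical procedure for testing the equality of measurements from two different analytical methods. \emph{J. Clin. Chem. Clin. Biochem.}, 21:709--720, 1983.

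\bibitem{RD} J.~Raymaekers and F.~Dufey. Equivariant Passing--Bablok regression in quasilinear time. arXiv:2202.08060, 2022.

\bibitem{Sen} P.~K. Sen. Estimates of the regression coefficient based on Kendall's tau. \emph{J. Amer. Statist. Assoc.}, 63:1379--1389, 1968.

\bibitem{Yanagimoto} T.~Yanagimoto. On measures of association and a related problem. \emph{Ann. Inst. Statist. Math.}, 22:57--63, 1970.

\end{thebibliography}

\end{document}
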